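# Do the Privacy Costs of Committee Voting Axioms Add Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Guo, Xia, Cao, and Wang defined approximate versions of five axioms for differentially private approval-based committee voting. These are justified representation (JR), its proportional and extended variants (PJR and EJR), Pareto efficiency (PE), and the Condorcet criterion (CC). We ask whether the privacy budget needed for several axioms is the sum of the budgets needed for each, and we answer this for every combination.

With $n$ voters and $m$ alternatives, PE together with JR or EJR can cost $\Theta(\min\{n,m\})$ times the sum. For PE and JR we determine the exact cost as $m\to\infty$, improving the known bound by a factor of order $n$. In the same limit, the costs of JR, PJR, and EJR add exactly, while PE and CC together cost asymptotically only the larger of their two costs. Approximate PE and PJR are incompatible at every budget. Finally, a mechanism that weights ballots by leverage scores removes the blow-up if violations involving about $\min\{n,m\}$ surplus voters are tolerated, and no smaller order of tolerance suffices.

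## 1 Introduction

An approval-based committee rule (ABC rule) chooses $k$ of $m$ alternatives from the approval ballots of $n$ voters. Such rules are commonly asked to be both proportional and efficient. Without further constraints they can be, since proportional approval voting satisfies EJR and is Pareto efficient [Aziz et al. 2017].

Differential privacy (DP) [Dwork 2006] limits what the elected committee reveals about any one ballot, and it forces bad committees to win occasionally. Li et al. [2024] therefore measure an axiom by a ratio of winning probabilities. A rule is $\theta$-JR if every JR committee is at least $\theta$ times as likely as every non-JR committee. It is $\beta$-PE if every committee is at least $\beta$ times as likely as each committee it Pareto dominates.

Li et al. achieve these two conditions separately, with budgets $2\ln\theta$ and $2k\ln\beta$. They also prove that a neutral $\epsilon$-DP rule satisfying both has $\beta^{nk-1}\theta\le e^{n\epsilon}$. This bound, like their other bounds for compatible pairs, leaves room for simply paying for each axiom in turn. Privacy budgets usually behave that way. But the composition theorem does not apply here, because one lottery must meet both requirements. This leads to our question.

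> *Is the privacy budget needed for several axioms the sum of the budgets needed for each?*

| Axioms | Joint cost | Reference |
|---|---|---|
| $\beta$-PE, $\eta$-CC | tends to $\max\{2k\ln\beta,\ \ln\eta\}$ as $n\to\infty$ | Theorem 4 |
| any of $\theta$-JR, $\rho$-PJR, $\kappa$-EJR | exactly the sum | Theorem 3 |
| $\beta$-PE, $\theta$-JR | exactly $2\ln\theta+2L\ln\beta$ | Theorem 1, Proposition 2 |
| $\beta$-PE, $\kappa$-EJR | $\Theta(\ln\kappa+nk\ln\beta)$ | Theorem 2, Proposition 3 |
| $\beta$-PE, $\rho$-PJR | infinite | Theorem 3 |
| CC with JR, PJR, or EJR | infinite | Li et al. [2024] |

**Table 1.** Costs as $m\to\infty$, for $n\ge k\ge4$, all levels above 1, and odd $n$ in the rows with CC. Here $L=(k-1)n-(k-2)(\lceil n/k\rceil-1)\ge nk/2$. Taken alone, the axioms cost $2\ln\theta$, $2\ln\rho$, $2\ln\kappa$, $2k\ln\beta$, and $\ln\eta$.

### 1.1 Our contributions

Conceptually, we compare combinations of axioms by their privacy cost (Definition 1), and we add a tolerance parameter to approximate proportionality (Definition 2).

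Our theoretical results come in three parts. The first is the exact tradeoff between PE and JR for many alternatives: a budget $\epsilon$ buys precisely the levels with
$$\beta^k\le e^{\epsilon/2}\quad\text{and}\quad\theta\beta^L\le e^{\epsilon/2}.$$
The condition $\theta=1$ only says that a non-JR committee is never more likely than a JR committee, and alone it costs nothing. Yet it multiplies the cost of PE by $L/k\ge n/2$.

The second part determines, up to absolute constants, the cost of PE together with JR, EJR, or the core. It covers every $m\ge3k$ and every tolerance up to $n/4$. The third part settles the remaining combinations, as shown in Table 1. None of our impossibility results assumes neutrality.

The proofs of Theorems 3 and 4 are sketched in the text and given in full in the Appendix.

### 1.2 Related work and discussions

The closest work is Li et al. [2024], which follows a study of single-winner rules [Li et al. 2023]. We take from it the approximate axioms, the two-profile argument of Lemma 2(1), and the single-axiom mechanisms. Besides the bound quoted above, it gives $\theta\rho\le e^\epsilon$, $\theta\kappa\le e^\epsilon$, and $\rho\kappa\le e^{\epsilon\lceil n/k\rceil}$, without matching mechanisms.

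Kehne et al. [2025] obtain ex-post proportionality under approximate DP. Hillebrand et al. [2026] determine the margin needed to publish a single winner privately. Fish et al. [2026] study privacy, welfare, and fairness jointly in facility location. Without privacy, finding a Pareto optimal JR committee is NP-hard [Dong 2026]. The obstacle we find is independent of computation.

Our tools include the exponential mechanism [McSherry and Talwar 2007] and a counting step in the spirit of packing arguments [Hardt and Talwar 2010]. Scoring an outcome by the number of records that must change is standard [Asi and Duchi 2020]. Leverage scores come from regression [Hoaglin and Welsch 1978]; we know of no earlier use of them for Pareto dominance.

## 2 Preliminaries

Fix a set $A$ of $m$ alternatives, $n$ voters, and a committee size $2\le k<m$. Put $s=\lceil n/k\rceil$. A profile $P$ gives each voter $i$ a non-empty ballot $P_i\subseteq A$. A committee is a $k$-subset $W\subseteq A$. We write $u_i(W)=|P_i\cap W|$ and $\mathrm{AV}_P(W)=\sum_iu_i(W)$. A randomized ABC rule elects $W$ at $P$ with probability $p_P(W)$.

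**Differential privacy.** Two profiles are neighbors if they differ in one ballot. A rule is $\epsilon$-DP if $p_P(W)\le e^\epsilon p_{P'}(W)$ for all neighbors $P,P'$ and all $W$.

**Axioms.** A group $V$ of voters is $\ell$-cohesive, for an integer $\ell\ge1$, if $|V|\ge\ell n/k$ and $|\bigcap_{i\in V}P_i|\ge\ell$. A non-empty group $V$ *complains* about $W$ in the following cases [Aziz et al. 2017; Sánchez-Fernández et al. 2017].

- **JR:** $V$ is 1-cohesive and $u_i(W)=0$ for all $i\in V$.
- **PJR:** for some $\ell$, $V$ is $\ell$-cohesive and $|W\cap\bigcup_{i\in V}P_i|<\ell$.
- **EJR:** for some $\ell$, $V$ is $\ell$-cohesive and $u_i(W)<\ell$ for all $i\in V$.
- **Core:** some $T\subseteq A$ with $|T|\le k|V|/n$ has $|P_i\cap T|>u_i(W)$ for all $i\in V$.

A committee satisfies an axiom if no group complains. A complaint under one axiom is also a complaint under each later one in the list.

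A committee $W$ *dominates* $X$ if $u_i(W)\ge u_i(X)$ for all $i$, strictly for some $i$. A *chain of length $t$* is a sequence of $t+1$ committees, each dominating the next. We call $W$ the *Condorcet committee* if, for every $X\ne W$, more than $n/2$ voters have $u_i(W)>u_i(X)$.

**Approximate axioms** [Li et al. 2024]. A rule satisfies an axiom at level $\lambda>0$ if $p_P(W)\ge\lambda p_P(X)$ for every profile $P$ and the following pairs.

- For $\theta$-JR, $\rho$-PJR, and $\kappa$-EJR: $W$ satisfies the axiom and $X$ does not.
- For $\beta$-PE: $W$ dominates $X$.
- For $\eta$-CC: $W$ is the Condorcet committee and $X\ne W$.

Levels are at least 1 unless stated otherwise.

**Definition 1 (Privacy cost).** For a list $\mathcal X$ of approximate axioms, $\mathrm{cost}_m(\mathcal X)$ is the infimum of the $\epsilon$ for which some $\epsilon$-DP rule satisfies all of them. It is infinite if there is no such rule. For fixed $n$ and $k$, we put $\mathrm{cost}_\infty=\limsup_{m\to\infty}\mathrm{cost}_m$.

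Our constructions use three recurring kinds of voters. *Pivots* change their ballots between two profiles. *Loners* approve only a distinguished alternative $c$. *Fillers* approve all of $A$, so they always have utility $k$ and belong to no complaining group.

## 3 Two-way Tradeoffs: The Cost of One Axiom

This section provides the tools and the baseline costs. All our mechanisms are exponential mechanisms.

**Lemma 1** [McSherry and Talwar 2007]. *Let $p_P(W)\propto e^{q_P(W)}$. If changing one ballot changes each $q_P(W)$ by at most $x$, the rule is $2x$-DP.*

For the impossibility results, note that a DP rule has the same support at all profiles. Given $W\ne X$, let every voter approve just one and the same member of $W\setminus X$. Then $W$ is in the core and dominates $X$, which represents nobody. So PE, or any proportionality condition used below, forces a DP rule to have full support.

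Say that $(P,P')$ *swaps $W$ and $G$ with ratio $\Lambda>0$* if
$$p_P(W)\ge\Lambda\,p_P(G)\quad\text{and}\quad p_{P'}(G)\ge\Lambda\,p_{P'}(W).$$

**Lemma 2.** *Consider an $\epsilon$-DP rule with full support.*

1. *If two profiles differing in at most $D$ ballots swap two committees with ratio $\Lambda$, then $\ln\Lambda\le D\epsilon$.*
2. *Let $K\le m-k$. Suppose that for every $K$-set $S\subseteq A$ there are neighbors $P,P'$ and a committee $W$ such that $(P,P')$ swaps $W$ and $G$ with ratio $\Lambda$ for every committee $G\subseteq A\setminus S$. Then $e^\epsilon\ge\Lambda^2(1-e^{n\epsilon}kK/m)$.*

*Proof.* (1) Alternating the two inequalities with DP gives $p_P(W)\ge\Lambda^2e^{-2D\epsilon}p_P(W)$.

(2) Fix any profile, and let $S$ contain the $K$ alternatives least likely to be elected there. The election probabilities of all alternatives sum to $k$, so the outcome meets $S$ with probability at most $kK/m$. By DP, this probability is at most $e^{n\epsilon}kK/m$ at every profile.

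Now sum the two swap inequalities over the $C=\binom{m-K}{k}$ committees $G$. This gives
$$C\,p_P(W)\ge\Lambda(1-e^{n\epsilon}kK/m)\quad\text{and}\quad C\,p_{P'}(W)\le1/\Lambda.$$
The claim follows from $p_P(W)\le e^\epsilon p_{P'}(W)$. ∎

When a list of axioms implies the hypothesis of (2) with $K$ and $\Lambda$ independent of $m$, we obtain $\liminf_m\mathrm{cost}_m\ge2\ln\Lambda$.

**Proposition 1 ($\beta$-PE).** *For $m\ge2k$, we have $k\ln\beta\le\mathrm{cost}_m(\beta\text{-PE})\le2k\ln\beta$. Moreover, $\mathrm{cost}_\infty(\beta\text{-PE})=2k\ln\beta$.*

*Proof.* As in Li et al. [2024], the weights $\beta^{\mathrm{AV}_P(W)}$ give the upper bound by Lemma 1.

For the lower bounds, take any committee $W$, one pivot, and $n-1$ fillers. The pivot approves $W$ in $P$ and $A\setminus W$ in $P'$. For any committee $G\subseteq A\setminus W$, exchanging members one at a time gives a chain of length $k$ from $W$ to $G$ at $P$, and from $G$ to $W$ at $P'$. Apply Lemma 2 with $S=W$ and $\Lambda=\beta^k$. ∎

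Each of JR, PJR, and EJR at level $\lambda$ has $\mathrm{cost}_\infty=2\ln\lambda$ when $n\ge k\ge4$, as a special case of Theorem 3 below. For odd $n$, $\mathrm{cost}_m(\eta\text{-CC})=\ln\eta$ [Li et al. 2024, Theorem 5 and Proposition 3].

## 4 Three-way Tradeoffs: The Cost of Several Axioms

### 4.1 PE against JR

Pareto improvements preserve JR, so these two axioms never rank a pair of committees in opposite ways. The difficulty is that one ballot can move an entire chain across the boundary of JR. The top of that chain must then pass below the bottom of another long chain, which moves in the opposite direction. Let
$$L=(k-1)n-(k-2)(s-1)=(k-1)(n-s)+s+k-2.$$

**Theorem 1 (PE against JR, necessary budget).** *For all $\theta>0$ and $\beta\ge1$,*
$$\mathrm{cost}_\infty(\beta\text{-PE},\theta\text{-JR})\ge2\max\{k\ln\beta,\ \ln\theta+L\ln\beta\}.$$

*Proof.* The first term comes from Proposition 1. For the second, put $r=n-s$. Since $k\ge2$, we have $r-s+1\ge0$.

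Each alternative other than $c$ receives a *type* $(j,\pm)$, consisting of a height $j\in\{0,\dots,r\}$ and a sign. Let $S$ be any set of $2k(r+1)+1$ alternatives. Label it so that it consists of $c$ and $k$ alternatives of each type. All alternatives outside $S$ have type $(r,-)$. The voters are:

- $s-1$ loners;
- $r$ *ladder voters*, the $i$-th of whom approves the alternatives of height at least $i$;
- one pivot, who approves $c$ and the alternatives with sign $+$ in $P$, and $c$ and those with sign $-$ in $P'$.

Let $W$ consist of the $k$ alternatives of type $(r,+)$. Let $B$ consist of one alternative of type $(r-s+1,+)$ and $k-1$ of type $(0,-)$. At $P$, the voters unrepresented by $B$ are the $s-1$ loners and $s-1$ ladder voters. No alternative is approved by both a loner and a ladder voter, so $B$ satisfies JR.

We can pass from $W$ to $B$ by repeatedly replacing one member, either lowering its height by one or changing its sign from $+$ to $-$. A replacement is always available because each type has $k$ copies. Each step lowers one voter's utility by one and changes no other utility. We thus get a chain of length
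$$\mathrm{AV}_P(W)-\mathrm{AV}_P(B)=k(r+1)-(r-s+2)=L.$$

Every committee $G\subseteq A\setminus S$ violates JR at $P$, since the pivot and the loners complain. Hence
$$p_P(W)\ge\beta^Lp_P(B)\ge\theta\beta^Lp_P(G).$$
Exchanging the signs gives $p_{P'}(G)\ge\theta\beta^Lp_{P'}(W)$. Lemma 2(2) finishes the proof. ∎

To match this bound, we determine how far a non-JR committee can outscore a JR committee.

**Lemma 3.** *If $W$ satisfies JR at $P$ and $X$ does not, then $\mathrm{AV}_P(X)-\mathrm{AV}_P(W)\le L-k$.*

*Proof.* Let $V$ complain about $X$. Let $R$ be the set of supporters of a most approved member of $X$. Then $\mathrm{AV}_P(X)\le k|R|$. Also $R\cap V=\emptyset$, so $|R|\le n-s$.

By JR, $W$ represents someone in $V$ and all but at most $s-1$ voters in $R$. So $\mathrm{AV}_P(W)\ge|R|-s+2$. The difference is at most $(k-1)|R|+s-2\le L-k$. ∎

> **Mechanism 1: AV score with a JR bonus**
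> **Input:** profile $P$, levels $\beta,\theta$.
> 1. Set $\gamma=\max\{1,\theta\beta^{L-k}\}$.
> 2. Give each committee $W$ weight $\beta^{\mathrm{AV}_P(W)}$, multiplied by $\gamma$ if $W$ satisfies JR.
> 3. Sample a committee in proportion to its weight.

**Proposition 2 (PE against JR, sufficient budget).** *For every $m$, $\theta>0$, and $\beta\ge1$, Mechanism 1 satisfies $\beta$-PE, $\theta$-JR, and $\epsilon$-DP with $\epsilon=2\max\{k\ln\beta,\ \ln\theta+L\ln\beta\}$. Hence Theorem 1 holds with equality.*

*Proof.* A Pareto improvement raises the AV score by at least one and preserves JR, which gives $\beta$-PE. By Lemma 3, the weight ratio of a JR committee to a non-JR committee is at least $\gamma\beta^{k-L}\ge\theta$. One ballot changes a log-weight by at most $k\ln\beta+\ln\gamma=\epsilon/2$, so Lemma 1 applies. ∎

### 4.2 PE against proportionality with tolerance

Theorem 1 uses very many alternatives, and a violation that depends on a single voter. We now measure how much each feature matters. In this subsection, $\mathcal A$ is JR, EJR, or the core, and $\mu=\min\{n,m\}$.

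**Definition 2 ($(\theta,\Delta)$-$\mathcal A$).** The *deficit* $\mathrm{def}_P(W)$ is the minimum size of a set of voters that meets every group complaining about $W$ under $\mathcal A$. For an integer tolerance $\Delta\ge1$, a rule satisfies $(\theta,\Delta)$-$\mathcal A$ if $p_P(W)\ge\theta p_P(X)$ whenever $\mathrm{def}_P(W)=0$ and $\mathrm{def}_P(X)\ge\Delta$.

The case $\Delta=1$ is the definition of Li et al. If $s-1+\Delta$ unrepresented voters approve a common alternative, every $s$ of them complain, so the deficit is at least $\Delta$.

**Theorem 2 (PE against $\mathcal A$, necessary budget).** *If $m\ge3k$ and $1\le\Delta\le n/4$, then*
$$\mathrm{cost}_m\big(\beta\text{-PE},(\theta,\Delta)\text{-}\mathcal A\big)\ge\max\Big\{k\ln\beta,\ \frac{\ln\theta+(k\mu/21)\ln\beta}{\Delta}\Big\}.$$

*Proof.* Proposition 1 gives the first term. For the second, put
$$q=\lceil k/2\rceil,\qquad h=\lfloor k/2\rfloor\ge k/3,\qquad r=\min\{\lfloor n/4\rfloor,\ m-2k\}\ge\mu/7.$$
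Choose the following $2k+r$ distinct alternatives:

- $c$, and two sets $Q^+,Q^-$ of size $q$;
- $h$ alternatives of height $0$, and a set $Z$ of $h$ alternatives of height $r$;
- one alternative of each height $1,\dots,r-1$.

There are $\Delta$ pivots, who approve $\{c\}\cup Q^+$ in $P$ and $\{c\}\cup Q^-$ in $P'$. There are $r$ ladder voters, the $i$-th of whom approves $Q^+\cup Q^-$ and the alternatives of height at least $i$. There are also $s-1$ loners. These voters number fewer than $n/2+n/k\le n$, and the rest are fillers.

We claim that every committee containing $Q^+$ is in the core at $P$. A complaining group contains no filler, so its set $T$ has $|T|<k/2+1$, that is, $|T|\le q$. Pivots and ladder voters already have utility at least $q$, so the group consists of loners. It then has fewer than $n/k$ members, which forces $T=\emptyset$. No voter gains from the empty set, and the claim follows.

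Let $W=Q^+\cup Z$ and $G=Q^-\cup Z$. Starting from $W$, walk the $h$ members of $Z$ down to height $0$, one member after another and one height at a time. At $P$, this is a chain of length $hr$ that stays in the core.

The pivots and loners are unrepresented by $G$ at $P$, so $\mathrm{def}_P(G)\ge\Delta$. Thus $p_P(W)\ge\theta\beta^{hr}p_P(G)$. By symmetry, $(P,P')$ swaps $W$ and $G$ with this ratio. Apply Lemma 2(1) with $D=\Delta$. ∎

Matching this bound requires a score with three properties. It must rise by at least one under every Pareto improvement, change by $O(k)$ when a ballot changes, and have range $O(k\mu)$. The AV score has range $kn$, which is too large when $n\gg m$. We fix this by reweighting the voters.

Let $H\in\{0,1\}^{n\times m}$ be the approval matrix, and let $\Pi$ be the orthogonal projection onto its column space $\mathcal Y$. The *leverage* of voter $i$ is $w_i=\Pi_{ii}$. Define
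$$\mathrm{Lev}_P(W)=\sum_iw_i\,u_i(W).$$

**Lemma 4.** *The score $\mathrm{Lev}$ has the following properties.*

1. *$0\le\mathrm{Lev}_P(W)\le k\mu$.*
2. *If $W$ dominates $X$, then $\mathrm{Lev}_P(W)\ge\mathrm{Lev}_P(X)+1$.*
3. *Changing one ballot changes $\mathrm{Lev}_P(W)$ by at most $2k$.*

*Proof.* Let $\mathbf e_i$ be the $i$-th unit vector. For $y\in\mathcal Y$ we have $y_i=\langle\Pi\mathbf e_i,y\rangle$, and $\|\Pi\mathbf e_i\|^2=w_i$. This gives the standard identities
$$w_i=\max_{0\ne y\in\mathcal Y}\frac{y_i^2}{\|y\|^2}\le1,\qquad\sum_iw_i=\operatorname{tr}\Pi=\operatorname{rank}H\le\mu.$$
Property (1) follows.

For (2), let $y=H(\mathbf 1_W-\mathbf 1_X)\in\mathcal Y$. Its entries $y_i=u_i(W)-u_i(X)$ are nonnegative integers, not all zero. Hence
$$\mathrm{Lev}_P(W)-\mathrm{Lev}_P(X)=\sum_iw_iy_i\ge\frac{\sum_iy_i^3}{\sum_iy_i^2}\ge1.$$

For (3), delete voter $j$ and let $w_i'$ be the new leverages. Deleting a coordinate cannot increase a norm, so $w_i'\ge w_i$ for $i\ne j$. The rank cannot increase either, so $\sum_{i\ne j}(w_i'-w_i)\le w_j\le1$. The score therefore changes by
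$$\sum_{i\ne j}(w_i'-w_i)u_i(W)-w_ju_j(W)\in[-k,k].$$
Two neighboring profiles agree after one such deletion, which proves (3). ∎

> **Mechanism 2: Exponential mechanism with leverage score**
> **Input:** profile $P$, levels $\beta,\theta$, tolerance $\Delta$, axiom $\mathcal A$.
> 1. Set $q_P(W)=\mathrm{Lev}_P(W)\ln\beta-(\ln\theta+k\mu\ln\beta)\min\{1,\mathrm{def}_P(W)/\Delta\}$.
> 2. Sample $W$ in proportion to $e^{q_P(W)}$.

**Proposition 3 (PE against $\mathcal A$, sufficient budget).** *Mechanism 2 satisfies $\beta$-PE, $(\theta,\Delta)$-$\mathcal A$, and $\epsilon$-DP with*
$$\epsilon=4k\ln\beta+\frac{2(\ln\theta+k\mu\ln\beta)}{\Delta}.$$

*Proof.* If $W$ dominates $X$, every group complaining about $W$ also complains about $X$. So $\mathrm{def}_P(W)\le\mathrm{def}_P(X)$, and Lemma 4(2) gives $\beta$-PE. If $\mathrm{def}_P(W)=0$ and $\mathrm{def}_P(X)\ge\Delta$, Lemma 4(1) gives $q_P(W)-q_P(X)\ge\ln\theta$.

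Changing ballot $j$ affects only the complaints of groups containing $j$. Adding $j$ to the set in Definition 2 meets all such groups, so the deficit changes by at most one. Lemmas 4(3) and 1 now give the privacy bound. ∎

**Corollary 1.** *Let $m\ge3k$ and $1\le\Delta\le n/4$. Over all $\beta,\theta>1$, the supremum of the ratio between the joint cost of $\beta$-PE and $(\theta,\Delta)$-$\mathcal A$ and the sum of their separate costs is $\Theta(1+\mu/\Delta)$.*

*Proof.* Even without PE, the profiles in Theorem 2 swap $W$ and $G$ with ratio $\theta$. Together with Proposition 3 for $\beta=1$, this shows that $(\theta,\Delta)$-$\mathcal A$ alone costs $\Theta(\ln\theta/\Delta)$. So the sum is $\Theta(k\ln\beta+\ln\theta/\Delta)$. The joint cost is $\Theta((1+\mu/\Delta)k\ln\beta+\ln\theta/\Delta)$, and the claimed order is reached as $\theta\to1$. ∎

In a large electorate, a tolerance of $m$ voters therefore makes the costs add up to a constant factor, however large $n$ is.

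### 4.3 The remaining combinations

We turn next to the combinations of proportionality axioms with each other, and of PJR with PE.

**Theorem 3 (JR, PJR, and EJR; PE against PJR).** *Let $n\ge k\ge4$.*

1. *Any non-empty selection from $\theta$-JR, $\rho$-PJR, and $\kappa$-EJR has $\mathrm{cost}_\infty=2\ln\Lambda$, where $\Lambda$ is the product of the selected levels.*
2. *If $m\ge2k+2$ and $\beta\rho>1$, no DP rule satisfies both $\beta$-PE and $\rho$-PJR.*

*Proof sketch.* One pivot turns an EJR committee into a non-JR committee, and does the reverse for almost all other committees. Two fixed committees occupy the intermediate classes, so the levels multiply. The one that violates PJR dominates the one that satisfies it, which gives (2). See Appendix A. ∎

For the last pair, the cheaper axiom is asymptotically free.

**Theorem 4 (PE against CC).** *Fix $k,\beta,\eta$. As $n\to\infty$ through odd values,*
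$$\mathrm{cost}_\infty(\beta\text{-PE},\eta\text{-CC})\to\max\{2k\ln\beta,\ \ln\eta\}.$$

*Proof sketch.* Add to the AV score a small multiple of the maximin score. This gives CC unless the Condorcet committee has a close rival. A close rival forces the average approval count of the winners to lie near one of $k$ widely spaced values. Near those values we make the score ignore AV and spend the whole budget on the maximin score. See Appendix B. ∎

Apart from $\{\text{JR},\text{PJR},\text{EJR}\}$, the only set of three or more axioms containing no pair of infinite cost is $\{\text{PE},\text{JR},\text{EJR}\}$. For $m\ge3k$ and $n\ge4$, it costs $\Theta(\ln(\theta\kappa)+k\mu\ln\beta)$. Theorem 2 gives the lower bound. For the upper bound, run Mechanism 2 with $\Delta=1$ and one penalty term for each of JR and EJR. The proof of Proposition 3 carries over because EJR implies JR.

## 5 Conclusion and Future Work

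Privacy costs of committee axioms combine in four ways. The joint cost can be the maximum of the separate costs, their sum, $\Theta(\min\{n,m\})$ times their sum, or infinite. The blow-up comes from long Pareto chains that cross a proportionality boundary all at once, and a tolerance of order $\min\{n,m\}$ voters is necessary and sufficient to remove it.

Our exact constants concern the limit $m\to\infty$, and Theorem 4 then also lets $n\to\infty$. Exact joint costs for a fixed number of alternatives remain open, as does the leading constant for PE with EJR. We have treated only pure DP and have not addressed running time.

## Appendix A: Proof of Theorem 3

**The mechanism.** Weight each committee by the product of the levels of the selected axioms it satisfies. The axioms are nested, so all required ratios hold. The weights lie in $[1,\Lambda]$, and Lemma 1 gives $\mathrm{cost}_m\le2\ln\Lambda$.

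**The profiles.** Write any $(2k+2)$-set as a disjoint union $S=W\cup Z\cup\{c,g,x_0,x_1,x_2\}$, with $|W|=k$ and $|Z|=k-3$. The voters are:

- $s-1$ loners;
- one pivot, who approves $\{c,g\}\cup W$ in $P$ and $\{c,g\}\cup(A\setminus S)$ in $P'$;
- a group $U$ of $\lceil2n/k\rceil\ge2$ voters, split into non-empty parts $U_1,U_2$, where $U_j$ approves $W\cup(A\setminus S)\cup\{x_0,x_j\}$.

These number at most $\lceil n/4\rceil+\lceil n/2\rceil\le n$, and the rest are fillers. Put
$$Y_1=\{c,g,x_0\}\cup Z,\qquad Y_2=\{c,x_1,x_2\}\cup Z.$$
Let $G\subseteq A\setminus S$ be any committee. The following four statements hold at $P$.

1. *$W$ satisfies EJR.* Only the loners have utility below $k$, and they are too few to complain.
2. *$Y_2$ satisfies PJR but not EJR.* The group $U$ is 2-cohesive and its members have utility 1, so EJR fails. Every voter is represented, so a PJR complaint needs $\ell\ge2$. The complaining group then lies within $U$ and the pivot, and it has at least $|U|+\ell-2$ members because $n\ge k$. If $\ell=2$, it is $U$ or contains the pivot and a member of $U$, so its ballots cover at least two members of $Y_2$. If $\ell=3$, it is $U$ together with the pivot, whose ballots cover three. Larger $\ell$ is impossible.
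3. *$Y_1$ satisfies JR but not PJR.* Every voter is represented, but the ballots of $U$ meet $Y_1$ only in $x_0$.
4. *$G$ violates JR.* The pivot and the loners complain.

At $P'$ the same statements hold with $W$ and $G$ exchanged.

**Part (1).** When all three axioms are selected,
$$p_P(W)\ge\kappa\,p_P(Y_2)\ge\kappa\rho\,p_P(Y_1)\ge\kappa\rho\theta\,p_P(G).$$
For JR with one other axiom, pass through $Y_1$ only. For PJR with EJR, pass through $Y_2$ only. For a single axiom, compare $W$ and $G$ directly. In each case $(P,P')$ swaps $W$ and $G$ with ratio $\Lambda$, and Lemma 2(2) applies.

**Part (2).** The pivot has utility 2 under $Y_1$ and utility 1 under $Y_2$. All other voters are indifferent between them. Thus $Y_1$ dominates $Y_2$, and
$$p_P(Y_1)\ge\beta\,p_P(Y_2)\ge\beta\rho\,p_P(Y_1).$$
Full support gives $\beta\rho\le1$. ∎

## Appendix B: Proof of Theorem 4

Let $\epsilon_0=\max\{2k\ln\beta,\ln\eta\}$. Section 3 shows that the cost is at least $\epsilon_0$. If $\epsilon_0=0$, the uniform rule suffices. Otherwise, raise one of the levels so that $2k\ln\beta=\ln\eta=\epsilon_0$.

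Fix an integer $d\ge2$ and put $\sigma=2/d$. We show that $\mathrm{cost}_\infty\le(1+3/d)\epsilon_0$ for all sufficiently large $n$.

**Two scores.** Define
$$M_P(W)=\min_{X\ne W}\big|\{i:u_i(W)>u_i(X)\}\big|,\qquad y_P(W)=\mathrm{AV}_P(W)/k-z_P.$$
Here $z_P\in[0,n]$ is chosen so that $e^{\epsilon_0y_P(W)/2}$ has average 1 over all committees. One ballot changes each of $M$, $\mathrm{AV}/k$, and $z$ by at most 1, so it changes $y$ by at most 2. We drop the subscript $P$ and establish three facts.

**(a)** A dominated committee has $M=0$. So does any committee that shares its utility vector with another committee. Hence at most $(k+1)^n$ committees have $M>0$.

**(b)** Let $W$ be the Condorcet committee and $X\ne W$. Then $M(X)\le n-M(W)<n/2<M(W)$, and $y(X)\le y(W)$.

The first inequalities follow from the definitions. For the last, compare any committee $Y$ with its single exchanges:

$(*)$ For $a\in Y$ and $b\notin Y$, at least $M(Y)$ voters approve $a$ but not $b$.

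Taking $Y=W$, members of $W$ have more than $n/2$ approvals and non-members have fewer than $n/2$. So $W$ maximizes the AV score.

**(c)** Suppose in addition that $M(W)-M(X)<d$. Put $j=|W\cap X|$ and $v_j=n(k+j)/(2k)$. Then $M(W)$ and $M(X)$ are within $d$ of $n/2$. Moreover, $|y(W)-v_j|\le5d$ once $m$ is large in terms of $n,k,d,\epsilon_0$.

The first assertion follows from (b), and we also have $M(W)+M(X)>n-d$. Take any $a\in W\setminus X$ and $b\in X\setminus W$. By $(*)$, fewer than $d$ voters approve both or neither of them. We now bound the approval counts.

- The alternative $a$ has between $M(W)$ and $n-M(X)$ approvals, so its count is within $d$ of $n/2$.
- Let $g\in W\cap X$. At least $M(W)$ voters approve $g$ but not $b$, and at least $M(X)$ approve $g$ but not $a$. These two sets share fewer than $d$ voters, so $g$ has more than $n-2d$ approvals.
- Let $g\notin W\cup X$. At least $M(W)$ voters approve $a$ but not $g$, and at least $M(X)$ approve $b$ but not $g$. Again the overlap is below $d$, so $g$ has fewer than $2d$ approvals.

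The first two bounds give $|\mathrm{AV}(W)/k-v_j|\le2d$. At most a $2k^2/m$ fraction of committees meet $W\cup X$, so the third gives $0\le z\le3d$ for large $m$. This proves (c).

**The mechanism.** For $0\le j<k$, define
$$T_j(M)=v_j+\sigma n/2+12d+2(M-n/2),$$
$$F_j(M,y)=\min\big\{T_j(M),\ \ y+2\sigma M,\ \ y+\sigma M+24d-\sigma|y-v_j|\big\},$$
$$F(M,y)=\max\big\{y+\sigma M,\ F_0(M,y),\dots,F_{k-1}(M,y)\big\}.$$
Sample $W$ in proportion to $\exp\big(\epsilon_0F(M(W),y(W))/2\big)$.

For $M\ge0$, the function $F$ has four properties.

1. $y\le F(M,y)\le y+2\sigma M$. In particular, $F(0,y)=y$.
2. $F$ is nondecreasing in $y$, and it increases in $M$ at rate at least $\sigma$.
3. If $M$ changes by at most 1 and $y$ by at most 2, then $F$ changes by at most $2+3\sigma$.
4. For $n$ large in terms of $k$ and $d$, we have $F(M,y)=T_j(M)$ whenever $|M-n/2|\le d$ and $|y-v_j|\le5d$.

Property 1 is immediate. Properties 2 and 3 hold for each expression inside the minima and the maximum, and both operations preserve them.

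For property 4, note that in the stated region $T_j(M)-(y+\sigma M)\in[5d,19d]$. The other two expressions in $F_j$ exceed $y+\sigma M$ by $\sigma M$ and by at least $19d$, respectively. For large $n$ we have $\sigma M\ge19d$, so $F_j=T_j\ge y+\sigma M$. For $j'\ne j$, we have $|y-v_{j'}|\ge n/(2k)-5d$, so $F_{j'}\le y+\sigma M$ for large $n$.

**Pareto efficiency.** If $W$ dominates $X$, then (a) and property 1 give
$$F(M(W),y(W))\ge y(W)\ge y(X)+1/k=F(M(X),y(X))+1/k.$$
The probability ratio is at least $e^{\epsilon_0/(2k)}=\beta$.

**Condorcet criterion.** Let $W$ be the Condorcet committee and $X\ne W$. By (b) and property 2, the difference of their $F$-values is at least
$$F(M(W),y(W))-F(M(X),y(W)).$$
If $M(W)-M(X)\ge d$, this is at least $\sigma d=2$. Otherwise, (c) and property 4 show that it equals $2(M(W)-M(X))\ge2$. The probability ratio is at least $e^{\epsilon_0}=\eta$.

**Privacy.** By (a) and property 1, $F=y$ on all but at most $(k+1)^n$ committees, and always $y\le F\le3n$. So the average weight tends to 1 as $m\to\infty$, uniformly over profiles. The ratio of the normalizing constants of any two profiles therefore tends to 1.

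By property 3, the rule is $\epsilon$-DP with
$$\epsilon=\epsilon_0(2+3\sigma)/2+o(1)=(1+3/d)\epsilon_0+o(1)\qquad(m\to\infty).$$
Since $d$ was arbitrary, the theorem follows. ∎
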